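# Gradient descent can take exponential time on over-parameterized shallow networks with Gaussian inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time gradient descent takes to train a one-hidden-layer network with quadratic activations on $n$ standard Gaussian inputs in dimension $d$. Soltanolkotabi, Javanmard and Lee showed that wide networks of this kind have a benign landscape, with emphasis on the over-parameterized range $d\lesssim n\lesssim d^2$. We show that in this range there are, with high probability, polynomially bounded labels on which randomly initialized gradient descent needs $\exp((d^2/n)^c)$ iterations. This holds for positive output weights and every width $k\ge d$, although all local minima are global and all saddles are strict. The inputs are not altered. The labels alone force gradient descent to simulate its run on a prescribed low-dimensional data set. Output weights of both signs restore polynomial time, and weight decay can destroy it again.

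## 1 Introduction

### 1.1 Motivation

A common explanation for the success of local search in training neural networks is that over-parameterization removes bad local minima. Soltanolkotabi, Javanmard and Lee [1] proved this for shallow networks with quadratic activations. Their Theorem 2.1 covers arbitrary labels and output weights of both signs. Their Theorem 2.2 covers planted labels and output weights of one sign. For Gaussian inputs it gives polynomial running time for any method that finds approximate local minima efficiently.

Such methods use curvature information or inject noise. Plain gradient descent does neither, and it can be slow on specially built functions [3]. One might still expect Gaussian inputs to rule out such behavior for every choice of labels. We show that they do not. Moreover, our lower bound grows as the number of samples falls below $d^2$.

### 1.2 Problem formulation and models

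The inputs $x_1,\dots,x_n$ are i.i.d. $\mathcal N(0,I_d)$. We write
$$\rho=d^2/n$$
for the over-parameterization ratio. Given labels $y_i$ and fixed output weights $v\in\mathbb R^k$, the loss of $W\in\mathbb R^{k\times d}$ with rows $w_\ell$ is
$$\mathcal L(W)=\frac1{2n}\sum_{i=1}^n\Big(\sum_{\ell=1}^k v_\ell\langle w_\ell,x_i\rangle^2-y_i\Big)^2 .$$
The network is *positive* if all $v_\ell=1$. It is *balanced* if half of the $v_\ell$ equal $1$ and half equal $-1$.

Gradient descent is the iteration $W_{t+1}=W_t-\mu\nabla\mathcal L(W_t)$. The entries of $W_0$ are i.i.d. $\mathcal N(0,\alpha^2/k)$, independent of the data. A step size is *admissible* if $0<\mu\le1/\|\nabla^2\mathcal L(0)\|$. This includes every $\mu\le1/\beta$, where $\beta$ is a smoothness constant of $\mathcal L$ on a ball around the origin.

## 2 Main results

### 2.1 A lower bound for positive output weights

**Theorem 2.1.** *There are numerical constants $c,C>0$ with the following property. Assume $n\ge4d$ and $\rho\ge C$. With probability at least $1-\rho^{-1/6}$ over the inputs, there are labels with $|y_i|\le d^{15}$ for which the following holds.*

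*Consider the positive network of any width $k\ge d$, any initialization scale $\alpha\in[\exp(-\rho^c),1]$, and any admissible step size. With probability at least $1-e^{-cd}$ over $W_0$,*
$$\mathcal L(W_t)\ge\min\mathcal L+1\qquad\text{and}\qquad\|W_t\|\le\tfrac12\|\widehat W\|\qquad\text{for all }t\le\exp(\rho^c),$$
*where $\widehat W$ is any global minimizer.*

The bound is $\exp(d^{c\delta})$ when $n\le d^{2-\delta}$. It remains superpolynomial up to $n=d^2/(\log d)^{C}$, so it covers the range of [1] up to logarithmic factors. The same labels work at every width. The loss gap is inverse polynomial relative to the size of the labels, and the relative error in the weights is a constant.

These training problems are computationally easy. Their landscape is benign, and for $k>d$ cubic regularization [7] solves them in polynomially many iterations (Section 4.2).

The labels depend on the inputs. They are the outputs of a planted network plus a large, carefully chosen noise term, and the planted network is an exact global minimizer. The minimum loss is not zero. We do not settle the case of noiseless labels from a positive planted network.

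**Remark 2.2.** The theorem also holds for stochastic gradient descent with step size at most $d^{-C}$, when each pass visits every sample once in any order. Here $t$ counts passes.

### 2.2 The role of sign diversity

On the same data, output weights of both signs remove the slowdown.

**Proposition 2.3.** *Assume $n\ge4d$ and $\rho\ge C$. Consider the balanced network with $k\ge4d$ and $\alpha=1$. With probability $1-o(1)$ as $d\to\infty$, for all labels with $|y_i|\le d^{15}$ and all $\mu\le d^{-C}$,*
$$\mathcal L(W_t)\le(1-c\mu\rho)^t\,\mathcal L(W_0).$$

Both architectures have benign landscapes. The speed of the balanced one comes from a conservation law, which weight decay breaks.

**Theorem 2.4.** *Assume $n\ge4d$ and $\rho\ge C$. With probability at least $1-\rho^{-1/6}$ there are labels with $|y_i|\le d^{15}$ and a number $0<\lambda\le d^{15}$ for which the following holds. Run gradient descent on $\mathcal L_\lambda(W)=\mathcal L(W)+\lambda\|W\|_F^2$ for the balanced network of any width $k\ge2d$. Take $\alpha$ as in Theorem 2.1 and a step size admissible for $\mathcal L_\lambda$. With probability at least $1-e^{-cd}$,*
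$$\mathcal L_\lambda(W_t)\ge\min\mathcal L_\lambda+1\qquad\text{for all }t\le\exp(\rho^c).$$

## 3 Related work

Du and Lee [2] extended the landscape analysis of [1] to general convex losses with weight decay. Randomly initialized gradient descent avoids strict saddles in the limit [5], and its perturbed version escapes them quickly [6].

The closest earlier result is due to Du, Jin, Lee, Jordan, Póczos and Singh [3]. They build a smooth function from splines on which gradient descent takes exponential time. We borrow their basic mechanism: a direction that contracts near one saddle takes longer to recover at the next. For over-parameterized matrix factorization, Xiong, Ding and Du [4] prove a polynomial lower bound $\Omega(1/t^2)$ on the loss. Furman et al. [13] show that benign landscapes can coexist with worst-case hardness in tensor networks. We know of no earlier superpolynomial lower bound for quadratic networks with Gaussian inputs.

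Analyses of gradient dynamics with Gaussian inputs [8, 9, 10, 11] take the teacher to be independent of the inputs. Theorem 2.1 shows that polynomial-time guarantees cannot hold uniformly over the labels.

Our embedding exploits the known failure of restricted isometry for rank-one measurements when $n\ll d^2$, which is caused by matrices aligned with individual samples [14]. The picture of gradient descent raising the rank one saddle at a time appears in [12]. Proposition 2.3 adapts the conserved-imbalance argument for two-factor models [4, 15] and is included for contrast.

## 4 Preliminaries and notations

### 4.1 Notations

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $|\cdot|$ for the Euclidean norm. The numerical constants $c,C$ may change between lines. Since $C\le\rho\le d$, both $\rho$ and $d$ may be assumed large.

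### 4.2 Derivative calculations

For the positive network, $\mathcal L(W)$ is a convex function of $W^TW$, and
$$\nabla\mathcal L(W)=WS,\qquad S=\frac2n\sum_i(|Wx_i|^2-y_i)\,x_ix_i^T .$$
The argument of [1] applies to arbitrary labels, as we now recall. Convexity gives
$$\mathcal L(W)-\mathcal L(\widehat W)\le\tfrac12\langle\nabla\mathcal L(W),W\rangle-\tfrac12\langle S,\widehat W^T\widehat W\rangle .$$
If $a$ is a unit vector with $W^Ta=0$, the second derivative in the direction $ab^T$ is $b^TSb$. Such an $a$ exists unless $k=d$ and $W$ is invertible, in which case $\nabla\mathcal L=0$ forces $S=0$. So every second-order critical point has $S\succeq0$ and is a global minimizer. Applied to each sign class, the same argument covers $\mathcal L_\lambda$ in Theorem 2.4.

For $k>d$, the conditions $\|\nabla\mathcal L\|_F\le\epsilon_g$ and $\nabla^2\mathcal L\succeq-\epsilon_HI$ give
$$\mathcal L(W)-\min\mathcal L\le\tfrac12\big(\epsilon_g\|W\|_F+\epsilon_H\|\widehat W\|_F^2\big).$$
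On the initial sublevel set these norms are polynomial in $d$, because $\sum_ix_ix_i^T\succeq cnI$ with high probability.

### 4.3 Useful probabilistic facts

For $p\ge q$, the singular values of a standard Gaussian $p\times q$ matrix lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ [16, Corollary 5.35]. For $h\sim\mathcal N(0,\Sigma)$ and symmetric $Z$, we have $\mathbb E(h^TZh)^2\ge2\|\Sigma^{1/2}Z\Sigma^{1/2}\|_F^2$.

## 5 Proof of the lower bounds

### 5.1 Key propositions

Changing the labels adds a term $\langle\sum_iz_ix_ix_i^T,W^TW\rangle$ to the loss. The first proposition shows that such a term can confine $W$ to a subspace on which the Gaussian sample imitates any prescribed small data set.

**Proposition 5.1.** *Assume $n\ge4d$ and $\rho\ge C$. Let $\Xi\in\mathbb R^{m\times r}$ have orthonormal columns and rows $\Xi_a$, with $m\le\rho^{1/100}$. With probability at least $1-\rho^{-1/6}$, we have $\max_i|x_i|^2\le2d$, and there are a matrix $E\in\mathbb R^{d\times r}$ with orthonormal columns, a number $s\in[c\sqrt d,C\sqrt d]$, and weights $|z_i|\le C/d$ such that:*

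*(a) $S_0=\sum_iz_ix_ix_i^T$ has kernel $\operatorname{range}(E)$, and its other eigenvalues lie in $[c/d,C]$;*

*(b) $\big\|s^{-4}\sum_{i=1}^n(E^Tx_i)^{\otimes4}-\sum_{a=1}^m\Xi_a^{\otimes4}\big\|_F\le\rho^{-1/4}$.*

*The same statement holds with $S_0=I+\sum_iz_ix_ix_i^T$, and then $\|S_0\|\le3/2$.*

The imitation is approximate, so we need a small hard instance that tolerates multiplicative errors. We construct one in Appendix A.

**Proposition 5.2.** *There is an integer $C_0$ such that the following holds for all large $N$, with $\kappa=N^{C_0}$. There are $r\le\kappa$, at most $\kappa$ vectors $\xi_a\in\mathbb R^r$ with $\sum_a|\xi_a|^2\le\kappa$, and a matrix $M_\star\succ0$ with $N\le\|M_\star\|\le\kappa$, for which*
$$g(M)=\tfrac12\sum_a\big(\xi_a^T(M-M_\star)\xi_a\big)^2$$
*has two properties.*

*(a) If $\|Y\|^2\le\|M_\star\|/5$, then $g(Y^TY)\ge0.3$.*

*(b) Let $Y_0\in\mathbb R^{k\times r}$ have all $r$ singular values in $[e^{-N},4]$. Suppose that for $t<T$,*
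$$Y_{t+1}=Y_t\big(I-\eta(\nabla g(Y_t^TY_t)+D_t)\big),$$
*where $0<\eta\le1/\kappa$ and the $D_t$ are arbitrary matrices with $\|D_t\|\le1/\kappa$. If $\|Y_T\|^2\ge\|M_\star\|/25$, then $\eta T\ge e^N$.*

### 5.2 Proof of Proposition 5.1

We use three groups of samples. The first $m$, collected in $X=[x_1,\dots,x_m]$, will imitate the rows of $\Xi$. The next $2d$, indexed by $I_1$, supply the positive definite matrix
$$A=\frac1{2d}\sum_{i\in I_1}x_ix_i^T .$$
The next $d$, indexed by $I_2$, are used to make the kernel exact. For the last assertion of the proposition, take $A=I$ throughout.

**Step 1 (typical events).** With probability at least $1-e^{-cd}$,
$$cI\preceq A\preceq CI,\quad\max_i|x_i|^2\le2d,\quad\Big\|\sum_{i\in I_2}x_ix_i^T\Big\|\le Cd,\quad\Big\|\sum_{i>m}x_ix_i^T\Big\|\le Cn .$$
Put $a_l=\operatorname{tr}A^{-l}$ for $l=1,2$. Both numbers are of order $d$. Define
$$V=A^{-1}X/\sqrt{a_2},\qquad h_i=V^Tx_i .$$

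Condition on samples $x_i$, $i>m$, that satisfy the bounds above. Then $\mathbb E\|X^TA^{-l}X-a_lI\|_F^2\le Cm^2d$. Each $h_i$ with $i>m$ is centered Gaussian with covariance at most $CI_m$. By Markov's inequality, outside an event of probability $Cm^2\rho^{-1/5}$,
$$\|X^TA^{-l}X-a_lI\|_F\le d^{0.6}\quad(l=1,2),\qquad\sum_{i>m}|h_i|^4\le n\sqrt\rho .\tag{5.1}$$
In particular $V^TV=I+O(d^{-0.4})$ and $\|X\|\le C\sqrt d$.

For a symmetric $m\times m$ matrix $Z$, define
$$\Phi(Z)=\frac1d\sum_{i\in I_2}(h_i^TZh_i)\,x_ix_i^T,\qquad\mathcal T(Z)=V^T\Phi(Z)V=\frac1d\sum_{i\in I_2}(h_i^TZh_i)\,h_ih_i^T .$$
Now condition on $X$ and $A$ instead. The $h_i$ with $i\in I_2$ are i.i.d. $\mathcal N(0,V^TV)$. Hence $\mathbb E\mathcal T\succeq\frac32\mathrm{Id}$ and $\mathbb E\|\mathcal T-\mathbb E\mathcal T\|_F^2\le Cm^4/d$. Outside an event of probability $Cm^4/d$,
$$\mathcal T\succeq\mathrm{Id},\qquad\max_{i\in I_2}|h_i|^2\le d^{0.02}.$$
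The failure probabilities sum to at most $\rho^{-1/6}$.

**Step 2 (tuning the weights).** Let $\Pi=I-\Xi\Xi^T$. We find $Z$ such that
$$X^T(A+\Phi(Z))^{-1}X=a_1(I-\Pi/d).\tag{5.2}$$
On the ball $\|Z\|_F\le d^{-1/3}$ we have $\|\Phi(Z)\|\le d^{-0.3}$. Expanding the inverse, the left side of (5.2) equals
$$X^TA^{-1}X-a_2\mathcal T(Z)+\mathcal R(Z),\qquad\|\mathcal R(Z)\|_F\le Cmd^{0.4}.$$
So (5.2) is the fixed-point equation
$$Z=a_2^{-1}\,\mathcal T^{-1}\big(X^TA^{-1}X-a_1(I-\Pi/d)+\mathcal R(Z)\big).$$
The right side is continuous in $Z$ and has Frobenius norm at most $Cd^{-0.4}$. Brouwer's theorem gives a solution in the ball.

**Step 3 (the kernel).** Put $A'=A+\Phi(Z)$ and
$$S_0=A'-XX^T/a_1 .$$
This has the required form, with $|z_i|\le C/d$. Write $U=A'^{-1/2}X/\sqrt{a_1}$. Then $S_0=A'^{1/2}(I-UU^T)A'^{1/2}$, and $U^TU=I-\Pi/d$ by (5.2).

Thus $I-UU^T$ has $r$ zero eigenvalues, and its others equal $1/d$ or $1$. It follows that $0\preceq S_0\preceq A'$, with nonzero eigenvalues in $[c/d,C]$. By (5.2), the kernel is the range of $E'=A'^{-1}X\Xi/\sqrt{a_2}$. Set
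$$E=E'(E'^TE')^{-1/2}=V\Xi+O(d^{-0.3}).$$
This proves (a).

**Step 4 (fourth moments).** Let $s=a_1/\sqrt{a_2}$. By (5.1), $X^TE/s=\Xi+O(d^{-0.3})$. So the first $m$ samples contribute $\sum_a\Xi_a^{\otimes4}$, up to an error $Cmd^{-0.3}$.

For the other samples put $D=E-V\Xi$. Then
$$\sum_{i>m}|D^Tx_i|^4\le2d\|D\|^2\cdot Cn\|D\|_F^2\le Cn .$$
With (5.1), their total contribution is at most $Cn\sqrt\rho/d^2=C\rho^{-1/2}$. This proves (b). ∎

### 5.3 Proof of Theorem 2.1

**Step 1 (the labels).** Apply Proposition 5.2 with $N=\lfloor\rho^{1/(1000C_0)}\rfloor$. Choose the constant $c$ in the theorem so that $\rho^c\le N/2$.

Let $\zeta_1,\dots,\zeta_r$ be the columns of $(I-\kappa^{-1}\sum_a\xi_a\xi_a^T)^{1/2}$. Let the rows of $\Xi$ be the vectors $\xi_a/\sqrt\kappa$, together with $\kappa^8$ copies of each $\zeta_l/\kappa^4$. Then $\Xi^T\Xi=I$ and $m\le\kappa^{10}\le\rho^{1/100}$. The added rows change the fourth-moment tensor by at most $\kappa^{-7}$.

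Apply Proposition 5.1 and put $q=s^4/\kappa^2$. Then
$$\Big\|q^{-1}\sum_i(E^Tx_i)^{\otimes4}-\sum_a\xi_a^{\otimes4}\Big\|_F\le2\kappa^{-5}.\tag{5.3}$$
Set $b=d^3$ and $\theta=b^4$. Choose $\Lambda\le Cd^{13}$ so that the nonzero eigenvalues of $\Lambda S_0$ are at least $3\theta$. The labels are
$$y_i=x_i^TEM_\star E^Tx_i-\Lambda qz_i .$$
They satisfy $|y_i|\le d^{15}$. Define
$$\tilde g(M)=\frac1{2q}\sum_i\big(x_i^T(M-EM_\star E^T)x_i\big)^2 .$$
Expanding the square and using $S_0E=0$ gives
$$\mathcal L(W)-\min\mathcal L=\frac qn\Big(\tilde g(W^TW)+\Lambda\langle S_0,W^TW\rangle\Big).\tag{5.4}$$
The additive constant is indeed the minimum, because both terms are nonnegative and vanish when $W^TW=EM_\star E^T$.

On the set $\|W\|^2\le2\kappa$, the maps $W\mapsto\tilde g(W^TW)$ and $W\mapsto\nabla\tilde g(W^TW)$ have size and Lipschitz constant at most $Cn\kappa^4\le b/2$. For $\|Y\|^2\le2\kappa$, (5.3) gives
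$$|\tilde g(EY^TYE^T)-g(Y^TY)|\le\frac1{2\kappa},\qquad\|E^T\nabla\tilde g(EY^TYE^T)E-\nabla g(Y^TY)\|\le\frac1{2\kappa}.\tag{5.5}$$

**Step 2 (small weights have large loss).** Complete $E$ to an orthogonal matrix $[E,F]$, and suppose $\|W\|^2\le\|M_\star\|/5$.

If $\|WF\|\ge\theta^{-1/2}$, then $\Lambda\langle S_0,W^TW\rangle\ge1$. Otherwise, (5.5) and Proposition 5.2(a), applied to $Y=WE$, give $\tilde g(W^TW)\ge1/4$. In both cases the loss gap is at least $q/(4n)\ge c\rho/\kappa^2\ge1$.

In particular, every global minimizer has $\|\widehat W\|^2>\|M_\star\|/5$. Let $T$ be the first time at which $\|W_T\|^2>\|M_\star\|/20$. We may assume that $T$ is finite, and it suffices to prove $T\ge e^N$.

**Step 3 (confinement).** With probability at least $1-e^{-cd}$, we have $\|W_0\|\le3\alpha$ and $\sigma_{\min}(W_0E)\ge\alpha/2$. By (5.4),
$$W_{t+1}=W_t\big(I-\eta(\Lambda S_0+P_t)\big),\qquad P_t=\nabla\tilde g(W_t^TW_t),\qquad\eta=2\mu q/n .\tag{5.6}$$
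Admissibility implies $\eta\Lambda\|S_0\|\le3/2$. Hence $\eta\theta\le1/2$ and $\|F^T(I-\eta\Lambda S_0)F\|\le1-\eta\theta$. For $t<T$ we have $\|P_t\|\le b$, so
$$\|W_{t+1}\|\le(1+\eta b)\|W_t\|,\qquad\|W_{t+1}F\|\le(1-\eta\theta)\|W_tF\|+\eta b^2 .$$
In particular $\|W_T\|^2\le\kappa$.

Let $t_*=\lceil\log\theta/(\eta\theta)\rceil$. Since $b\eta t_*=o(1)$, we have $t_*<T$. Moreover,
$$\|W_tF\|\le2b^2/\theta\qquad(t_*\le t\le T).\tag{5.7}$$

**Step 4 (an exactly multiplicative recursion).** The matrices $W_tE$ follow the small instance only up to additive errors, which could act like injected noise. We remove these errors by tilting $E$, working backward from time $T$.

Write $P_t^{ij}$ for the blocks of $P_t$ in the basis $[E,F]$. Set $\Gamma_T=0$, and for $t<T$ define
$$R_t=I-\eta(P_t^{11}+P_t^{12}\Gamma_{t+1}),$$
$$\Gamma_t=\Big(F^T(I-\eta\Lambda S_0)F\,\Gamma_{t+1}-\eta(P_t^{21}+P_t^{22}\Gamma_{t+1})\Big)R_t^{-1}.$$
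Put $\vartheta=4b/\theta\le1$. Backward induction gives $\|R_t-I\|\le2\eta b$ and
$$\|\Gamma_t\|\le\frac{(1-\eta\theta)\vartheta+2\eta b}{1-2\eta b}\le\vartheta .$$
By construction,
$$\big(I-\eta(\Lambda S_0+P_t)\big)(E+F\Gamma_{t+1})=(E+F\Gamma_t)R_t .$$
Therefore $Y_t=W_t(E+F\Gamma_t)$ satisfies $Y_{t+1}=Y_tR_t$ exactly.

**Step 5 (conclusion).** We have $Y_0=W_0E+o(\alpha)$ and $Y_{t_*}=Y_0(I+o(1))$. So the singular values of $Y_{t_*}$ lie in $[\alpha/4,4\alpha]\subset[e^{-N},4]$.

For $t_*\le t\le T$, (5.7) gives $\|W_t-Y_tE^T\|\le4b^2/\theta$. By (5.5), for $t_*\le t<T$,
$$R_t=I-\eta(\nabla g(Y_t^TY_t)+D_t),\qquad\|D_t\|\le\frac1{2\kappa}+\frac{4b^3}\theta+b\vartheta\le\frac1\kappa .$$
Also $\eta\le1/\kappa$ and $\|Y_T\|^2\ge\|M_\star\|/25$. Proposition 5.2(b), started at time $t_*$, yields $T\ge\eta(T-t_*)\ge e^N$. ∎

*Proof of Remark 2.2.* Each stochastic step multiplies $W$ on the right by $I-2\mu(|Wx_i|^2-y_i)x_ix_i^T$. For $\mu\le d^{-C}$, expanding the product over one pass gives (5.6) with $\eta=2\mu q$ and an extra term of norm at most $1/\theta$ in $P_t$. Steps 3–5 absorb this term, and they do not use the symmetry of $P_t$. ∎

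### 5.4 Proof of Theorem 2.4

Use the version of Proposition 5.1 with $S_0=I+\sum_iz_ix_ix_i^T$. Define the labels as before, and put $\lambda=\Lambda q/n$. Let $W_+$ and $W_-$ be the two sign classes of rows. Identity (5.4) becomes
$$\mathcal L_\lambda-\min\mathcal L_\lambda=\frac qn\Big(\tilde g(W_+^TW_+-W_-^TW_-)+\Lambda\langle S_0,W_+^TW_+\rangle+\Lambda\langle2I-S_0,W_-^TW_-\rangle\Big).$$
Here $2I-S_0\succeq I/2$, and we may take $\Lambda\ge6\theta$. Admissibility now also gives $\eta\Lambda\|2I-S_0\|\le3/2$.

So $W_-$ is penalized as $WF$ is in Step 2, and it obeys the recursion for $WF$ in Step 3. In particular $\|W_{-,t}\|\le2b^2/\theta$ for $t_*\le t\le T$. Apply Steps 4 and 5 to $W_+$. The rows $W_-$ add only $O(1/b)$ to $D_t$, and the conclusion follows. ∎

## 6 Proof of Proposition 2.3

By [1, Corollary 7.5], for $d\le n\le cd^2$, with probability $1-o(1)$ we have $\|\sum_ir_ix_ix_i^T\|_F\ge cd|r|$ for all $r\in\mathbb R^n$. Let $r_i$ be the residuals and $S=\frac2n\sum_ir_ix_ix_i^T$. Then $\|S\|_F^2\ge c\rho\mathcal L$.

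One step replaces $W_\pm$ by $W_\pm(I\mp\mu S)$. It therefore changes $W_+W_-^T$ by $-\mu^2(W_+S)(W_-S)^T$, which has norm at most $\frac{\mu^2}2\|\nabla\mathcal L\|_F^2$. Initially, the $d$-th singular value $\sigma_0$ of $W_+W_-^T$ is at least $c$ with high probability.

Suppose every step so far has decreased the loss by at least $\frac\mu2\|\nabla\mathcal L\|_F^2$. Then $W_+W_-^T$ has moved by at most $\mu\mathcal L(W_0)\le\sigma_0/2$. Hence
$$W_-^TW_-\succeq\tfrac{\sigma_0^2}4(W_+^TW_+)^{-1},\qquad\text{so}\qquad W^TW\succeq\sigma_0I .$$
It follows that $\|\nabla\mathcal L\|_F^2=\operatorname{tr}(SW^TWS)\ge c\rho\mathcal L$.

Each such step decreases $\sqrt{\mathcal L}$ by at least a constant times its length. The iterates therefore stay in a ball of radius polynomial in $d$. The gradient and Hessian are polynomially bounded on a ball of twice that radius, so $\mu\le d^{-C}$ ensures the required decrease at the next step. Induction completes the proof. ∎

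## Appendix A. Proof of Proposition 5.2

Notation in this appendix is local. The instance has a chain of saddles of increasing rank. At each saddle one direction grows slowly, while almost all the directions needed later contract much faster.

### A.1 The instance

Let $r=2N+2$, and name the standard basis vectors $u_0,\dots,u_N,v_0,\dots,v_N$. From now on $O(\cdot)$ hides a fixed power of $N$. We take $K=N^{C_1}$, with $C_1$ so large that every hidden factor is at most $K^{0.01}$. Set
$$Q=N^3,\quad H=K^{1/4},\quad B=K^{10},\quad R=(2BK^3H)^2,\quad\gamma=B^{-5},\quad\sigma=\gamma^4,\quad\varepsilon=\sigma^{10}.$$
Define
$$p_j^*=Q+(N-j)(N-j+1),\qquad\bar M=\sum_{j=0}^N\big((B-p_j^*)u_ju_j^T+p_j^*v_jv_j^T\big),\qquad\Delta=M-\bar M .$$

For vectors $a_1,\dots,a_l$, let $x=\sum_i\pm a_i$ with independent uniform signs, and put
$$[a_1,\dots,a_l]=\tfrac12\mathbb E(x^T\Delta x)^2=\tfrac12\Big(\sum_ia_i^T\Delta a_i\Big)^2+\sum_{i\ne i'}(a_i^T\Delta a_{i'})^2 .$$
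Define the convex function
$$\begin{aligned}f(M)={}&K[u_0,\dots,u_N,v_0,\dots,v_N]+Q^{-2}[v_0]+\sum_{j=1}^N\big([v_{j-1},u_j]+[u_j,v_j]\big)\\&+K^{-1}\sum_{j=2}^N[u_j+K^{-1}v_j,\ \sqrt2\,v_{j-1},\ u_{j-1}].\end{aligned}$$

Let $\Sigma$ be diagonal, with entry $R$ at each $u_j$, entry $\sigma^2$ at $v_0$, and entry $1$ elsewhere. For a matrix $Y$, write
$$Z=Y\Sigma^{1/2},\qquad M=Z^TZ,\qquad p_j=M_{v_jv_j},\qquad G=\nabla f(M).$$
Our instance is $g(\cdot)=f(\Sigma^{1/2}\cdot\Sigma^{1/2})$, with $M_\star=\Sigma^{-1/2}\bar M\Sigma^{-1/2}$. Thus
$$S:=\nabla g(Y^TY)=\Sigma^{1/2}G\Sigma^{1/2},\qquad\|M_\star\|=p_0^*/\sigma^2 .$$

The function $g$ has the required form with finitely many $\xi_a$. It depends on them only through $\sum_a\xi_a^{\otimes4}$, so by Carathéodory's theorem $r^4$ vectors suffice. This tensor also determines $\sum_a|\xi_a|^4$, which is polynomial in $N$.

If $\|Y\|^2\le\|M_\star\|/5$, then $p_0\le p_0^*/5$, and so $Q^{-2}[v_0]\ge0.3$. This proves (a).

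### A.2 Estimates on a sublevel set

Put $c_0=B/R\le1/B$ and $f_0=f(c_0\Sigma)$. Direct substitution gives $f_0\le3N^3$. Let
$$\mathcal K=\{M\succeq0:f(M)\le f_0+2\}.$$
Write $\omega$ for the Frobenius norm of the off-diagonal part of $M$.

On $\mathcal K$, the sum $\Delta_{aa}+\Delta_{bb}$ is at most $3N^{3/2}$ in absolute value for each edge $\{a,b\}$ of the path $v_0,u_1,v_1,\dots,u_N,v_N$. Together with the first two terms of $f$, this gives
$$\Delta=O(1),\qquad\omega=O(K^{-1/2}),\qquad G=O(\sqrt K),\qquad|p_i-p_0|\le7N^{5/2}.\tag{A.1}$$

Let $\ell_a$ be the sum of $\Delta_{aa}+\Delta_{bb}$ over the neighbors $b$ of $a$ on the path, and put $\lambda_j=\ell_{v_j}$. Differentiating $f$ gives
$$G_{aa}=K\operatorname{tr}\Delta+\ell_a+\mathbf 1_{a=v_0}Q^{-2}\Delta_{aa}+O(K^{-1}),\tag{A.2}$$
$$G_{ab}=2KM_{ab}+K^{-2}\sum_{j=2}^N\lambda_{j-1}\mathbf 1_{\{a,b\}=\{u_j,v_j\}}+O(\omega+K^{-3})\qquad(a\ne b).\tag{A.3}$$

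Suppose $G'=O(\sqrt K)$ is symmetric and $MG'=O(B^{-4})$. Split both matrices into their $u$ and $v$ blocks:
$$M=\begin{pmatrix}A&C\\C^T&V\end{pmatrix},\qquad G'=\begin{pmatrix}G_1&G_2\\G_2^T&\Lambda\end{pmatrix}.$$
Since $A=BI+O(1)$, the blocks of $MG'$ give
$$G_2=-A^{-1}C\Lambda+O(B^{-5}),\quad G_1=A^{-1}C\Lambda C^TA^{-1}+O(B^{-5}),\quad V\Lambda=O(K^{-9}).\tag{A.4}$$
In particular $G_2=O(K^{-9})$ and $G_1=O(\sqrt K/B^2)$.

### A.3 Approximate critical points

**Lemma A.1.** *Suppose $M\in\mathcal K$, $p_0\ge1/4$ and $\|YS\|_F\le\gamma$. Let $j$ be the least index with $p_j<1/4$, or $j=N+1$ if there is none. Call $j$ the type of $Y$. Then:*

*(i) $M$ has at least $N+1+j$ eigenvalues that are at least $1/8$.*

*(ii) Every eigenvalue of $S$ is at least $-O(1)$, and at least $N-j-1$ of them are at least $H^2/10$.*

*(iii) If $p_0\le1$, then $j=1$ and $(MG)_{v_0v_0}\le-1/4$.*

*Proof.* Part (i) follows from (A.1) and interlacing, applied to the principal submatrix on $u_0,\dots,u_N,v_0,\dots,v_{j-1}$.

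**The slow coordinate.** Since $ZG=YS\Sigma^{-1/2}$, we can write $ZG=wv_0^T+\mathcal E$ with $w=ZGv_0$ and $\|\mathcal E\|_F\le\gamma$. Let $h=Zv_0$, so $|h|^2=p_0$. The symmetry of $ZGZ^T$ gives $\|wh^T-hw^T\|\le2\gamma\|Z\|$. Applying this matrix to $h$ yields
$$|w-\tau h|\le4\gamma\|Z\|,\qquad\tau:=(MG)_{v_0v_0}/p_0=O(\sqrt K).$$
So $G'=G-\tau v_0v_0^T$ satisfies $MG'=O(\gamma B)=O(B^{-4})$, and (A.4) applies.

**Diagonal entries.** The entry $G_{u_0u_0}$ shows that $K\operatorname{tr}\Delta=O(K^{-1})$. Then (A.2) gives $\ell_{u_i}=O(K^{-1})$ for $1\le i\le N$. Use these equations to eliminate $\Delta_{u_iu_i}$. With the convention $p_{N+1}=p_N$, we get
$$\Lambda_{ii}=\lambda_i+O(K^{-1})=1+p_i-\tfrac12(p_{i-1}+p_{i+1})+O(K^{-1})\qquad(1\le i\le N).\tag{A.5}$$
By (A.3), the diagonal of $V\Lambda$ gives
$$p_i\Lambda_{ii}+2K\sum_{l\ne i}V_{il}^2=O(\omega^2+K^{-6}).\tag{A.6}$$
In particular, $p_i\ge1/4$ and $\Lambda_{ii}\ge1/4$ cannot both hold.

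Suppose some $p_i$ with $i>j$ is at least $1/4$. At the largest such value, (A.5) gives $\Lambda_{ii}\ge1-o(1)$, a contradiction. Hence $p_i<1/4$ for all $i\ge j$, and
$$\lambda_i\ge1/2,\qquad\Lambda_{ii}\ge1/2\qquad(i>j).\tag{A.7}$$
Similarly, suppose $p_0\le1$ and $j>1$. At the largest of $p_1,\dots,p_N$ we get $\Lambda_{ii}\ge1/2-o(1)$, again a contradiction. So $p_0\le1$ forces $j=1$.

**Off-diagonal entries.** We claim that each off-diagonal entry of $M$ is $O(\omega K^{-1/2}+K^{-3})$.

- For entries of $A$ and $C$, this follows from (A.3) and the bounds on $G_1$ and $G_2$.
- For a row $i>j$ of $V$, it follows from (A.6) and (A.7).
- For a row $i<j$ of $V$, we have $p_i\ge1/4$. Row $i$ of $V\Lambda=O(K^{-9})$ gives $\Lambda_{il}=O(\omega\sqrt K+K^{-9})$ for every $l$. The claim then follows from (A.3).

By symmetry these cases cover every entry. Thus $\omega=O(\omega K^{-1/2}+K^{-3})$, so $\omega=O(K^{-3})$. Substituting back gives
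$$\Lambda=\operatorname{diag}(0,\dots,0,\lambda_j,\dots,\lambda_N)+O(K^{-1}),\qquad\lambda_i=O(K^{-1})\quad(1\le i<j).\tag{A.8}$$

**The spectrum.** Let $J=\operatorname{diag}(0,0,\lambda_1,\dots,\lambda_{N-1})$, indexed by $0,\dots,N$. By (A.3) and $G_2=O(K^{-9})$,
$$C=-\tfrac12K^{-3}\big(J+O(K^{-1})\big),\qquad\text{so}\qquad-\sqrt R\,A^{-1}C=H\big(J+O(K^{-1})\big).$$
We have $S=\Sigma^{1/2}G'\Sigma^{1/2}+\sigma^2\tau v_0v_0^T$. Equations (A.4) and (A.8) therefore give
$$S=\sum_{i=j}^N\lambda_iq_iq_i^T+O(H^2/K),\qquad q_i=v_i+HJ_{ii}u_i .$$
The vectors $q_i$ are orthogonal and the error is $o(1)$. The eigenvalue attached to $q_i$ is $\lambda_i(1+H^2J_{ii}^2)$. It is $O(1)$ for $i=j$, because $J_{jj}=O(K^{-1})$. By (A.7), it is positive for $i=j+1$ and at least $H^2/8$ for $i\ge j+2$. This proves (ii).

Finally, suppose $p_0\le1$. By (A.2) and (A.8),
$$\tau=G_{v_0v_0}-\Lambda_{00}=\tfrac12(p_0-p_1)-N+Q^{-2}(p_0-p_0^*)+o(1)\le-1 .$$
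This proves (iii). ∎

### A.4 Proof of part (b)

We may take $T$ to be the first time at which $\|Y_T\|^2\ge\|M_\star\|/25$. Define
$$\Psi=\|Y\|_F^2-c_0\log\det(Y^TY).$$
Let $\Omega_i$ be the logarithm of the product of the $N+1+i$ largest singular values of $Y$.

Before time $T$, the matrices $Y_t$ and the derivatives of $g$ are bounded by fixed powers of $N$. So, for $C_0$ large, each step changes $f$ and $p_0$ by at most $0.1$. Moreover, the one-step increments $\delta$ satisfy the following relations up to errors of at most $\eta\varepsilon$:
$$\delta f=-2\eta\|YS\|_F^2,\qquad\delta p_0=-2\eta\sigma^2(MG)_{v_0v_0},\qquad\delta\Psi=-2\eta\langle G,M-c_0\Sigma\rangle,$$
$$\delta\Omega_i\le-\eta\cdot(\text{sum of the }N+1+i\text{ smallest eigenvalues of }S).\tag{A.9}$$
These errors do not depend on the small singular values of $Y$. Indeed, the update is a right multiplication, the determinant is multiplicative, and the norm of an exterior power is submultiplicative.

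**Step 1 (entering $\mathcal K$).** By convexity, $\langle G,M-c_0\Sigma\rangle\ge f-f_0$. So $\Psi$ decreases while $f>f_0+1$. During this period $\|Y_t\|_F^2\le2\Psi_t\le2\Psi_0=O(1)$. Hence there is a first time $t_1<T$ with $f\le f_0+1$, and at that time $p_0=O(\sigma^2)$.

**Step 2 (staying in $\mathcal K$).** Suppose $M\in\mathcal K$ and $\|YS\|_F^2\le\varepsilon$. Then (A.4) applies with $G'=G$, and
$$f-f_0\le\operatorname{tr}(MG)-B\operatorname{tr}G_1+O(c_0\sqrt K)=o(1).$$
Therefore $f$ decreases whenever $f_0+1\le f\le f_0+2$. So $M_t\in\mathcal K$ for $t_1\le t\le T$.

On $\mathcal K$, both $\|S\|$ and $|(MG)_{v_0v_0}|$ are at most $1/\gamma$. Also $\|Y\|_F^2=p_0/\sigma^2+O(1)$. At time $T$ this gives $p_0\ge Q/26$, and then (A.1) gives $M_T\succeq I$.

Call a time *good* if $\|Y_tS_t\|_F\le\gamma$, and *bad* otherwise. By the formula for $\delta f$, an interval in $[t_1,T)$ with $L/\eta$ steps satisfies
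$$\eta\cdot\#\{\text{bad times}\}\le\gamma^{-3}(1+\varepsilon L).\tag{A.10}$$

**Step 3 (the slow coordinate).** Let $t_0>t_1$ be the first time after $t_1$ with $p_0\ge1/2$. We claim that $p_0\ge1/4$ on $[t_0,T]$.

Otherwise, $p_0$ falls by at least $1/4$ over some interval whose steps all start with $p_0\in[1/4,1]$. By Lemma A.1(iii), each good step there raises $p_0$ by at least $\eta\sigma^2/4$. Any step changes $p_0$ by at most $3\eta\sigma^2/\gamma$. By (A.10), the total fall is at most $4\sigma^2\gamma^{-4}<1/4$, a contradiction.

Thus every good time in $[t_0,T)$ has a type. For $2\le i\le N+1$, let $T_i$ be the first such time of type at least $i$, or $T_i=T$ if there is none. Put $L_i=\eta(T_i-t_0)$.

We have $p_0\le0.6$ at time $t_0$. At time $T_2$ we have $p_0>1$, by Lemma A.1(iii) or by Step 2. Hence
$$L_2\ge\frac\gamma{8\sigma^2}=\frac{\gamma^{-7}}8 .$$

**Step 4 (the waiting times grow geometrically).** Fix $4\le i\le N+1$. At time $T_i$, the matrix $Y$ has $N+1+i$ singular values that are at least $(8R)^{-1/2}$. This follows from Lemma A.1(i), or from $M_T\succeq I$. Since $\|Y_{t_0}\|^2\le\|M_\star\|$,
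$$\Omega_i(T_i)-\Omega_i(t_0)\ge-K .$$

By (A.9) and Lemma A.1(ii), every good step has $\delta\Omega_i\le\eta K^{0.01}$.

A good step before $T_{i-2}$ has type $j\le i-3$. At such a step, at most $N+j+3<N+1+i$ eigenvalues of $S$ lie below $H^2/10$. So $\delta\Omega_i\le\eta(K^{0.01}-H^2/10)$.

A bad step exceeds these bounds by at most $\eta\gamma^{-2}$. Summing over $[t_0,T_i)$ and using (A.10) gives
$$-K\le K^{0.01}L_i-\frac{H^2}{10}L_{i-2}+\gamma^{-5}(1+\varepsilon L_i).$$
Here $H^2=\sqrt K$, $L_{i-2}\ge L_2\ge K+\gamma^{-5}$, and $\gamma^{-5}\varepsilon\le1$. It follows that $L_i\ge16L_{i-2}$. Therefore
$$\eta T\ge L_{N+1}\ge16^{\lfloor(N-1)/2\rfloor}L_2\ge e^N .\qquad∎$$
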